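# Building Interpolant Velocities with the Riesz Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the main theorem of Albergo & Vanden-Eijnden (2023): the density of a stochastic interpolant obeys a continuity equation whose velocity uniquely minimizes a quadratic objective. The usual proofs first construct the velocity, as a current divided by a density or as a conditional expectation. They then check that it has finite energy and that it reproduces the cross term of the objective. Here the velocity is defined as the Riesz representative of that cross term, so neither check arises. What remains is to complete a square and apply the chain rule. The argument needs only part of the original hypotheses, and it applies unchanged on the closure of the gradient fields. The continuity equation is obtained in the weak sense, and an example shows that the original hypotheses do not give a classical solution.

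## 1 Introduction

Flow-based generative models move samples from a base density $\rho_0$ to a target density $\rho_1$ on $\mathbb R^d$ along a velocity field $v_t(x)$. At the level of densities, the requirement on this field is

$$
\partial_t\rho_t+\nabla\cdot(v_t\rho_t)=0,\qquad \rho_{t=0}=\rho_0,\quad \rho_{t=1}=\rho_1. \tag{1}
$$

Albergo & Vanden-Eijnden (2023), cited below as AV, obtain such a field by regression. They take a map $I_t$ with $I_0(x_0,x_1)=x_0$ and $I_1(x_0,x_1)=x_1$ and form the *stochastic interpolant*

$$
x_t=I_t(x_0,x_1),\qquad x_0\sim\rho_0,\quad x_1\sim\rho_1\quad\text{independent}. \tag{2}
$$

Write $\dot x_t=\partial_tI_t(x_0,x_1)$. Their Proposition 1 says that the density of $x_t$ solves (1) when $v$ is the minimizer of

$$
G(w)=\mathbb E\big[\,|w_t(x_t)|^2-2\,\dot x_t\cdot w_t(x_t)\big], \tag{3}
$$

where $t$ is uniform on $[0,1]$. It also identifies the minimum as minus the kinetic energy of $v$, which is finite.

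Our starting point is that (3) is a squared Hilbert norm minus twice a bounded linear functional. This can be seen before any velocity has been constructed. Our **main contributions** are as follows:

- We prove the theorem by representing this functional. The existence, measurability and finite energy of $v$, and the identity on which the rest of the proof depends, come from a single step.
- We dispense with one of the two Fourier integrability conditions of AV, with the surjectivity of $I_t$, and with the differentiability of $\rho_0$ and $\rho_1$.
- We show that the same proof works on every closed subspace of velocities that contains the gradients.
- We show that (1) has to be read weakly, since the hypotheses of AV allow $\rho_t$ to be nowhere differentiable.

### 1.1 Related works

| Step | Probability current | Conditional expectation | This paper |
|---|---|---|---|
| A Borel field $v_t(x)$ | second Fourier inversion, then $j_t/\rho_t$ | condition, then choose a Borel version in $(t,x)$ | Cauchy–Schwarz and Riesz |
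| Finite energy | truncation and a limit | conditional Jensen | by definition |
| Cross term of $G$ | test formula for $j_t$, comparison of supports | pull-out and tower properties | by definition |
| Equation (1) | differentiate a Fourier integral | chain rule | chain rule |

*Table 1: The steps required by each construction of the velocity.*

**Probability currents.** AV obtain the density $\rho_t$ and a current $j_t$ by Fourier inversion, set $v_t=j_t/\rho_t$, and bound the energy by truncation. We keep their inversion for $\rho_t$, since the hypothesis that provides a density is a Fourier condition. Albergo et al. (2025) also work with characteristic functions, for interpolants with added Gaussian noise. Lipman et al. (2023) average the currents of conditional probability paths.

**Conditional expectations.** The simplest earlier argument we know sets $v_t(x)=\mathbb E[\dot x_t\mid x_t=x]$ and differentiates a test function along the paths (Liu et al., 2023, Theorem 3.3; Liu, 2022). Averaging path velocities in this way appears earlier in optimal transport (Lisini, 2007). For measure-theoretic treatments see Wald & Steidl (2025), Kunkel et al. (2026), and Huang et al. (2027, Theorem 2.2 and Lemma 2.3). We take the chain rule step from this line of work, and completing the square is common to all the proofs. It is also well known that the conditional expectation is an orthogonal projection in the $L^2$ space of the samples (see e.g. Ruthotto & Treister, 2026). That description is the closest to ours, and we compare the two in Section 3.

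**Velocities by duality.** The idea of obtaining a velocity from a bounded functional is used by Ambrosio et al. (2008, Theorem 8.3.1), and von Neumann's proof of the Radon–Nikodym theorem obtains a density in the same spirit. Ambrosio et al. start from a curve of measures alone. Their functional is therefore defined only on gradients, and it is bounded using optimal couplings. An interpolant gives an explicit functional on all vector fields, and Cauchy–Schwarz bounds it. Regression over gradient fields is studied in AV and by Liu (2022), Neklyudov et al. (2023), and Hertrich et al. (2025).

### 1.2 Notations and assumptions

We write $\mathbb E_{01}$ for the expectation over $(x_0,x_1)$ at a fixed time, and $\mathbb E=\int_0^1\mathbb E_{01}\,dt$. A *field* is a Borel map $w:[0,1]\times\mathbb R^d\to\mathbb R^d$.

**Assumption 1.** The map $I_t(x_0,x_1)$ is $C^1$ in $(t,x_0,x_1)$, has the endpoint values above, and satisfies $\mathbb E|\dot x_t|^2<\infty$. For every $t\in[0,1]$, the characteristic function $\chi_t(k)=\mathbb E_{01}e^{ik\cdot x_t}$ belongs to $L^1(\mathbb R^d)$.

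All of this is assumed in AV (Section 1.2 and Appendix B). They also assume that $\rho_0,\rho_1$ are $C^1$, that each $I_t$ is surjective, and that

$$
\int_{\mathbb R^d}\big|\mathbb E_{01}[\dot x_t\,e^{ik\cdot x_t}]\big|\,dk<\infty\qquad\text{for all }t\in[0,1]. \tag{4}
$$

We do not use these three conditions.

A *test function* is a $\phi\in C^1([0,1]\times\mathbb R^d)$ that is bounded together with its first derivatives. We say that $(\rho,v)$ solves (1) if $\rho$ has the prescribed endpoints and, for every test function and every $s\in[0,1]$,

$$
\int\phi_s\rho_s\,dx-\int\phi_0\rho_0\,dx=\int_0^s\!\!\int\big(\partial_t\phi_t+v_t\cdot\nabla\phi_t\big)\rho_t\,dx\,dt. \tag{5}
$$

This implies the equation in the sense of distributions, and hence pointwise on any open set where $\rho$ and $v\rho$ are $C^1$.

Besides basic integration theory, including the completeness of $L^2$, we use two textbook facts. Appendix A recalls their short proofs.

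- **Fourier inversion.** A random vector whose characteristic function $\chi$ is in $L^1(\mathbb R^d)$ has the continuous density $(2\pi)^{-d}\int e^{-ik\cdot x}\chi(k)\,dk$.
- **Riesz representation.** Every bounded linear functional on a real Hilbert space equals $\langle v,\cdot\rangle$ for a unique element $v$ of that space.

## 2 Stochastic Interpolants and Their Velocity

The theorem of AV is the following statement, to which we add the characterization (7).

**Proposition 1.** *Under Assumption 1, $x_t$ has a density $\rho_t$ at every $t\in[0,1]$. The objective $G$ has a minimizer $v$ among all fields, unique up to $\rho_t(x)\,dx\,dt$-null sets. The pair $(\rho,v)$ solves (1), and*

$$
G(v)=-\mathbb E|v_t(x_t)|^2=-\int_0^1\!\!\int|v_t(x)|^2\rho_t(x)\,dx\,dt>-\infty. \tag{6}
$$

*Among fields of finite energy, $v$ is characterized by*

$$
\mathbb E[\dot x_t\cdot w_t(x_t)]=\int_0^1\!\!\int v_t\cdot w_t\,\rho_t\,dx\,dt\qquad\text{whenever }\ \mathbb E|w_t(x_t)|^2<\infty. \tag{7}
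$$

Before the proof we record what (7) implies. None of these facts is needed in the proof.

- Taking $w=f e_i$, with $f$ bounded and Borel and $e_i$ a coordinate vector, gives $\mathbb E[f_t(x_t)\dot x_t]=\iint f_tv_t\rho_t\,dx\,dt$. Thus $v_t\rho_t$ is almost everywhere the current $j_t$ of AV, and $v_t(x_t)$ is the conditional expectation of $\dot x_t$ given $(t,x_t)$. The three constructions in Table 1 give the same velocity.
- Taking $w=v$ gives $\mathbb E|\dot x_t|^2-\mathbb E|v_t(x_t)|^2=\mathbb E|\dot x_t-v_t(x_t)|^2\ge0$. This is the energy inequality that AV prove by truncation.

*Proof of Proposition 1.*

**Density.** By Fourier inversion, $x_t$ has the density $\rho_t(x)=(2\pi)^{-d}\int e^{-ik\cdot x}\chi_t(k)\,dk$. It is Borel in $(t,x)$ because $\chi$ is continuous in $(t,k)$. It has the prescribed endpoints because $I_0=x_0$ and $I_1=x_1$.

**Velocity.** Let $L^2_\rho$ be the Hilbert space of fields that are square integrable for $\rho_t(x)\,dx\,dt$. By Fubini's theorem its norm satisfies $\|w\|^2=\mathbb E|w_t(x_t)|^2$. The Cauchy–Schwarz inequality gives

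$$
\mathbb E\big|\dot x_t\cdot w_t(x_t)\big|\le\big(\mathbb E|\dot x_t|^2\big)^{1/2}\,\|w\|.
$$

Hence $w\mapsto\mathbb E[\dot x_t\cdot w_t(x_t)]$ is a well-defined bounded linear functional on $L^2_\rho$. *Define $v\in L^2_\rho$ to be its Riesz representative.* This is exactly (7).

**Minimizer and minimum value.** For $w\in L^2_\rho$, (7) gives

$$
G(w)=\|w\|^2-2\langle v,w\rangle=\|w-v\|^2-\|v\|^2. \tag{8}
$$

Every other field has $G(w)=+\infty$, since the integrand in (3) is at least $\frac12|w_t(x_t)|^2-2|\dot x_t|^2$. So $v$ is the unique minimizer, and (6) holds.

**Continuity equation.** For a test function $\phi$, the chain rule along each path gives

$$
\phi_s(x_s)-\phi_0(x_0)=\int_0^s\big[(\partial_t\phi_t)(x_t)+\dot x_t\cdot\nabla\phi_t(x_t)\big]\,dt.
$$

The integrand is bounded by a constant times $1+|\dot x_t|$, so we may take $\mathbb E_{01}$ and exchange the integrals. Applying (7) to the bounded field $w_t=\mathbf 1_{\{t\le s\}}\nabla\phi_t$ turns the result into (5). $\square$

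The proof never uses the independence of $x_0$ and $x_1$. It therefore also covers coupled endpoints, and interpolants with latent variables, under the same moment and Fourier conditions. The condition on $\chi_t$ serves only to produce a density. Without it, the last three steps hold with the law of $(t,x_t)$ in place of $\rho_t(x)\,dx\,dt$.

### 2.1 Gradient fields and time weights

AV also consider restricting the velocity to gradients and sampling time non-uniformly. The same construction handles both.

**Proposition 2.** *Let Assumption 1 hold.*

*(a) Let $V$ be a closed subspace of $L^2_\rho$ that contains $\nabla\phi$ for every test function $\phi$. Then $G$ has a unique minimizer $v^V$ on $V$, the pair $(\rho,v^V)$ solves (1), and $G(v^V)=-\|v^V\|^2$.*

*(b) Let $\omega>0$ be a probability density on $[0,1]$ with $\mathbb E[\omega(t)|\dot x_t|^2]<\infty$. If $t$ is drawn from $\omega$ in (3), the unique minimizer is still $v$.*

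The proof is in Appendix B. When $V$ is the closure of the gradients, $v^V$ is the tangent velocity of Ambrosio et al. (2008); see also Hertrich et al. (2025, Section 3.2). No Poisson equation has to be solved to obtain it. We assert only that it is an $L^2_\rho$ limit of gradients, and make no claim about a potential.

### 2.2 Link with classical solutions

AV derive (1) by differentiating under a Fourier integral. This introduces a factor $k$ that their hypotheses do not control, so the computation holds in the sense of distributions. The next result shows that no proof can give a pointwise equation under those hypotheses.

**Proposition 3.** *For $d=1$ and $\rho_0=\rho_1=N(0,1)$, there is a surjective interpolant satisfying Assumption 1 and (4) such that*

$$
\rho_t(x)=\lambda(x-t),\qquad v_t(x)=1\qquad\text{for }t\in[\tfrac13,\tfrac23],
$$

*where $\lambda$ is a positive, continuous, nowhere differentiable density.*

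At these times neither term in (1) exists classically at any point. The construction is given in Appendix C.

## 3 Discussion and Limitations

The conclusions about the velocity all follow from identity (7). The usual proofs reach this identity after constructing $v$ and estimating its energy. We take it as the definition of $v$, in the space on which the objective is finite.

Compared with AV, this removes the current and its Fourier hypothesis, the division by a density that may vanish, the truncation lemma, and the differentiation of a Fourier integral. Compared with the proof by conditioning, it removes the construction of the conditional expectation, its realization as a Borel function of $(t,x)$, the conditional Jensen inequality, and the pull-out property for unbounded fields.

The saving is smallest if conditional expectation is itself defined by $L^2$ projection. That route and ours rest on the same Hilbert space principle. In that route one shows that the variables $w_t(x_t)$ form a closed subspace of the $L^2$ space of the samples, projects $\dot x_t$ onto it, and converts the projection back into a field. Working in $L^2_\rho$ from the start avoids the second space and the passage between the two. Our contribution is thus a shorter route through classical tools, and none of the tools is new.

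Like the theorem of AV, Proposition 1 concerns the continuity equation. Well-posedness of the ODE $\dot X_t=v_t(X_t)$ requires further regularity of $v$ and is not addressed here.

## References

M. S. Albergo and E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. *ICLR*, 2023. arXiv:2209.15571.

M. S. Albergo, N. M. Boffi, and E. Vanden-Eijnden. Stochastic interpolants: A unifying framework for flows and diffusions. *JMLR*, 26, 2025. arXiv:2303.08797.

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.

J. Hertrich, A. Chambolle, and J. Delon. On the relation between rectified flows and optimal transport. arXiv:2505.19712, 2025.

D. Huang, T. Li, and J. Huang. Conditional flow matching: Statistical guarantees and stability of generation. arXiv:2612.42058, 2027.

L. Kunkel, A. González-Sanz, and S. Langer. When do explicit penalties improve flow matching? arXiv:2610.15689, 2026.

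Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. *ICLR*, 2023.

S. Lisini. Characterization of absolutely continuous curves in Wasserstein spaces. *Calc. Var. Partial Differential Equations*, 28:85–120, 2007.

Q. Liu. Rectified flow: A marginal preserving approach to optimal transport. arXiv:2209.14577, 2022.

X. Liu, C. Gong, and Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. *ICLR*, 2023. arXiv:2209.03003.

K. Neklyudov, R. Brekelmans, D. Severo, and A. Makhzani. Action matching: Learning stochastic dynamics from samples. *ICML*, 2023. arXiv:2210.06662.

L. Ruthotto and E. Treister. Explicit regularization for flow matching. arXiv:2611.19587, 2026.

C. Wald and G. Steidl. Flow matching: Markov kernels, stochastic processes and transport plans. arXiv:2501.16839, 2025.

## A Background on Fourier inversion and the Riesz representation

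Both arguments are standard. We include them so that the full cost of Proposition 1 is visible.

**Fourier inversion.** Let $X$ have characteristic function $\chi\in L^1$, and let $Z$ be an independent standard Gaussian vector. Writing the Gaussian kernel as a Fourier integral shows that $X+\varepsilon Z$ has the density

$$
p_\varepsilon(x)=(2\pi)^{-d}\int e^{-ik\cdot x}\chi(k)\,e^{-\varepsilon^2|k|^2/2}\,dk.
$$

By dominated convergence, $p_\varepsilon$ tends uniformly to the continuous function $p_0\ge0$ as $\varepsilon\to0$. For continuous $f$ with compact support, it follows that $\mathbb Ef(X)=\lim\mathbb Ef(X+\varepsilon Z)=\int fp_0\,dx$. So $p_0$ is the density of $X$. $\square$

**Riesz representation.** Let $\ell$ be a bounded linear functional and put $J(w)=\|w\|^2-2\ell(w)$. Then $m=\inf J\ge-\|\ell\|^2$, and

$$
\tfrac12\|u-w\|^2=J(u)+J(w)-2J\big(\tfrac{u+w}2\big)\le J(u)+J(w)-2m.
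$$

A minimizing sequence is therefore Cauchy, and its limit $v$ minimizes $J$. Differentiating $J(v+\varepsilon w)$ at $\varepsilon=0$ gives $\langle v,w\rangle=\ell(w)$. The difference of two representatives is orthogonal to itself, so it vanishes. $\square$

In our application $J$ is the objective $G$. The velocity is thus the $L^2_\rho$ limit of any sequence of fields that drives the loss to its infimum.

## B Proof of Proposition 2

(a) Let $v^V$ be the Riesz representative in $V$ of $w\mapsto\mathbb E[\dot x_t\cdot w_t(x_t)]$. Then (7) and (8) hold with $v^V$ in place of $v$, for all $w\in V$. This gives the minimizer, its uniqueness and the minimum value.

The proof of (5) uses (7) only for $w=\mathbf 1_{\{t\le s\}}\nabla\phi$, so it suffices to show that this field lies in $V$. Choose smooth $\eta_n:[0,1]\to[0,1]$ converging almost everywhere to $\mathbf 1_{[0,s]}$. Then $\nabla(\eta_n\phi)\in V$, and it converges to $w$ in $L^2_\rho$ by dominated convergence.

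(b) Repeat the second and third steps of the proof of Proposition 1 in $L^2_{\omega\rho}$. They give a unique minimizer $v^\omega$, which satisfies

$$
\mathbb E[\omega(t)\,\dot x_t\cdot w_t(x_t)]=\mathbb E[\omega(t)\,v^\omega_t(x_t)\cdot w_t(x_t)]\qquad\text{for all }w\in L^2_{\omega\rho}.
$$

Let $u=\mathbf 1_{\{1/n\le\omega\le n\}}(v-v^\omega)$. Then $u\in L^2_\rho$ and $u/\omega\in L^2_{\omega\rho}$. Take $w=u$ in (7) and $w=u/\omega$ in the last display. The left sides agree, so subtraction gives $\|u\|^2=0$. Since $n$ is arbitrary, $v^\omega=v$ almost everywhere for $\rho_t(x)\,dx\,dt$. $\square$

## C Proof of Proposition 3

Weierstrass's classical theorem states that $\sum_n a^n\cos(b^n\pi x)$ is continuous and nowhere differentiable when $0<a<1$, $b$ is an odd integer and $ab>1+3\pi/2$. Take $a=\frac12$ and $b=13$, and set

$$
\lambda(x)=C\,e^{-x^2/2}\Big(2+\sum_{n\ge1}2^{-n}\cos(13^n\pi x)\Big),
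$$

with $C$ a normalizing constant. This density is positive, continuous and nowhere differentiable, and it has a finite second moment. Its characteristic function $\hat\lambda$ is an absolutely summable combination of translates of one Gaussian, so $\hat\lambda\in L^1$.

Let $F$ and $\Phi$ be the distribution functions of $\lambda$ and $N(0,1)$. Both are $C^1$ with positive derivative. Hence $S=F^{-1}\circ\Phi$ is a $C^1$ bijection of $\mathbb R$, and $S(x_1)\sim\lambda$. Choose a smooth $c:[0,1]\to[0,1]$ that vanishes near $0$ and $1$ and equals $1$ on $[\frac13,\frac23]$, and define

$$
I_t(x_0,x_1)=(1-c_t)\big((1-t)x_0+tx_1\big)+c_t\big(S(x_1)+t\big).
$$

This map is $C^1$ and has the right endpoint values. Its time derivative is a combination of $x_0$, $x_1$, $S(x_1)$ and $1$ with bounded coefficients, so $\mathbb E|\dot x_t|^2<\infty$.

It remains to check that $I_t$ is surjective and that $\chi_t$ and $\psi_t(k)=\mathbb E_{01}[\dot x_te^{ikx_t}]$ are integrable. Let $a_t=(1-c_t)(1-t)$ be the coefficient of $x_0$. There are three cases.

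- If $a_t\ne0$, then $I_t$ is onto as a function of $x_0$. Integrating over the Gaussian $x_0$ first bounds both $|\chi_t|$ and $|\psi_t|$ by a constant times $(1+|k|)e^{-a_t^2k^2/2}$.
- If $c_t=1$, then $t$ is an interior maximum of $c$, so $\dot c_t=0$. Thus $I_t=S(x_1)+t$ is onto, $\dot x_t=1$, and $|\chi_t|=|\psi_t|=|\hat\lambda|$.
- If $t=1$, then $I_t=x_1$ is onto and $\dot x_t=x_1-x_0$. Here $\chi_t=e^{-k^2/2}$ and $\psi_t=ike^{-k^2/2}$.

For $t\in[\frac13,\frac23]$ the second case gives $\rho_t(x)=\lambda(x-t)$ and $\dot x_t=1$. Applying (7) to fields supported in this time interval shows that $v=1$ almost everywhere there.

Changing versions does not restore differentiability, because a function that agrees almost everywhere with a continuous function can be differentiable only where the continuous one is. $\square$
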